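# Three Layers Suffice: Counterfactual Activation Steering from Unpaired Path Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering maps are often fitted to cached activations from unrelated source and reference prompts, although they should act correctly on each individual prompt. We show when such fitting competes with the best affine map learned from unlimited paired data. The governing quantity is a spectral gap $\gamma$ of the cross layer correlation matrix, which can be estimated from the cache. Given $n$ unpaired sub-Gaussian trajectories of width $d$, a polynomial time estimator attains counterfactual error $O((\eta+d/n)/\gamma)$ up to one global sign, where $\eta$ is the error of the paired affine oracle. This rate is minimax optimal in all four parameters. We then locate a sharp threshold in depth. Two layers always have zero gap, and for Gaussian activations they leave exponentially many counterfactuals indistinguishable. Three layers of an arbitrary well conditioned network have a gap bounded below independently of width after a small random perturbation of two weight matrices. With such a gap and a nearly affine counterfactual, $O(d)$ unpaired prompts suffice.

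## 1 Introduction

Activation steering changes the behavior of a frozen model by editing its hidden states. A good edit changes the intended attribute while keeping the content of the prompt. Most distributional methods ask for less: they align the activation distribution at each selected layer (Singh et al., 2024; Rodríguez et al., 2025a;b). A map can satisfy this requirement while sending each prompt to the representation of an unrelated one.

*Activation Steering by Path Law Matching* (Anonymous, 2026) proposes matching the joint law of activations across depth, using a kernel objective called the Kolmogorov loss. Its Theorem 4.5 shows that sufficiently small loss implies output agreement. That theorem requires the matched trajectories to contain a shared input, which already encodes the pairing. The paper's experiments use cached activations from different prompts, and it leaves a functional guarantee for that setting open.

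Can dependence across layers recover the missing correspondence? Work on unpaired translation obtains identifiability from auxiliary labels, sparse Jacobians, or a shared metric (Shrestha & Fu, 2024; Shrestha et al., 2026; Syrota et al., 2026). These results concern population identification or consistency. We show that depth supplies enough structure for an efficient estimator with an optimal rate, even when no exact steering map exists.

Our contributions are:

1. **A functional guarantee without pairs.** A quadratic Kolmogorov loss on cached activations bounds the counterfactual error of every affine steering map, up to a sign and the oracle error. A semidefinite relaxation achieves a finite sample oracle inequality (Theorems 4.1 and 4.2).
2. **A threshold at three layers.** Two layers do not determine the counterfactual (Proposition 2.1). Three layers of a smoothed, well conditioned network have a gap bounded below independently of width, with no restriction on the form of its nonlinearities or attention (Theorem 4.5).
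3. **Optimality.** No estimator improves the dependence on sample size, width, gap, or oracle error (Theorem 4.7).

Proofs are in Appendix A. Appendix B discusses related work and the origins of the tools.

## 2 An Unpaired Framework for Activation Steering

### 2.1 Counterfactual trajectories and the steering problem

A random prompt produces a source trajectory $X=(X^{(1)},\dots,X^{(L)})$ at $L$ recorded layers, each of dimension $d\ge2$. Its *counterfactual trajectory* $Y$ consists of the activations for the same content under the desired behavior. The joint law of $(X,Y)$ is unknown. We observe $n$ independent copies of $X$ and, independently, $n$ independent copies of $Y$. No pair is observed.

Assume finite second moments. Write $m_{s,\ell},m_{r,\ell}$ for the layer means and $\Sigma_{s,\ell},\Sigma_{r,\ell}$ for the layer covariances, assumed invertible. Define whitened activations and their $Ld\times Ld$ correlation matrices by

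$$
Z^{(\ell)}=\Sigma_{s,\ell}^{-1/2}(X^{(\ell)}-m_{s,\ell}),\qquad
Z'^{(\ell)}=\Sigma_{r,\ell}^{-1/2}(Y^{(\ell)}-m_{r,\ell}),
$$

$$
\Gamma_s=\mathbb E ZZ^\top,\qquad \Gamma_r=\mathbb E Z'Z'^\top .
$$

Both matrices have identity diagonal blocks and operator norm at most $L$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm.

The *counterfactual error* of a layerwise map $S=(S_1,\dots,S_L)$ is

$$
R(S)=\frac1L\sum_{\ell=1}^L R_\ell(S),\qquad
R_\ell(S)=\frac1d\,\mathbb E\big\|\Sigma_{r,\ell}^{-1/2}\big(S_\ell(X^{(\ell)})-Y^{(\ell)}\big)\big\|^2 .
$$

Always returning the reference mean has error one. The *oracle error* is

$$
\eta=\min_{S\text{ layerwise affine}}R(S),
$$

which regression on unlimited pairs would attain. The affine class includes translations, projections, rotations, and diagonal or low rank corrections. We do not assume $\eta=0$.

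### 2.2 Why two layers are insufficient

Marginal matching cannot identify the counterfactual. Adding the joint law of two layers does not resolve this.

**Proposition 2.1.** *Fix any Gaussian source law. Suppose an estimator receives either the exact layer marginals, for any $L$, or the exact source and reference path laws, for $L=2$. There are at least $e^{d/8}$ counterfactuals with $\eta=0$ that give it identical input, such that every measurable map has $R<1/4$ for at most one of them.*

*Remark 2.2.* Some restriction on the maps is necessary at every depth. Suppose $X^{(\ell)}=\phi_\ell(X^{(1)})$ with $\phi_\ell$ injective, and $Y^{(\ell)}=\psi_\ell(Y^{(1)})$. Any $g$ that matches the first marginal then matches the whole path law through $S_\ell=\psi_\ell\circ g\circ\phi_\ell^{-1}$.

## 3 From Path Law Symmetry to a Convex Estimator

### 3.1 The path gap

After whitening, affine maps that match layer means and covariances are orthogonal. Two such maps produce the same correlations when their ratio commutes with $\Gamma_s$. We measure how far $\Gamma_s$ is from admitting nontrivial commuting maps.

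Let $\mathcal B$ be the space of real block diagonal matrices with $L$ blocks of size $d$. Let $\mathcal O$ be its orthogonal elements, and write $[M,\Gamma]=M\Gamma-\Gamma M$.

**Definition 3.1 (Path gap).**

$$
\gamma(\Gamma)=\min\big\{\|[M,\Gamma]\|_F^2:\ M\in\mathcal B,\ \operatorname{tr}M=0,\ \|M\|_F=1\big\},\qquad \gamma=\gamma(\Gamma_s).
$$

*Remark 3.2.* The gap is the least eigenvalue of an explicit quadratic form. It is unchanged by invertible affine changes of coordinates at each layer. Since

$$
|\sqrt{\gamma(\Gamma)}-\sqrt{\gamma(\Gamma')}|\le2\|\Gamma-\Gamma'\|,
$$

a sub-Gaussian source cache determines $\sqrt\gamma$ to within $O(\sqrt{d/n})$.

One ambiguity remains. A map $S$ and its reflection $\bar S=2m_r-S$ have equal covariances, and they induce the same law whenever $S(X)$ is symmetric about $m_r$. Our guarantees therefore hold for one of two candidates. Choosing between them takes one external bit, shared by all prompts and layers.

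### 3.2 A relaxation of the quadratic Kolmogorov loss

The framework of Anonymous (2026) leaves the discrepancy open. We use maximum mean discrepancy with the kernel $(1+\langle z,z'\rangle)^2$. If $\widetilde Z^{(\ell)}=\Sigma_{r,\ell}^{-1/2}(S_\ell(X^{(\ell)})-m_{r,\ell})$, the normalized full trajectory loss is

$$
\mathcal L(S)=\frac1d\Big(2\|\mathbb E\widetilde Z\|^2+\|\mathbb E\widetilde Z\widetilde Z^\top-\Gamma_r\|_F^2\Big).
$$

A sum over contiguous layer groups that gives this term weight $w$ is at least $w\mathcal L$.

The loss is nonconvex in the map. We fit the map in three steps.

1. **Whiten.** Center and whiten each cached layer using its sample mean and covariance. Form the sample correlation matrices $\widehat\Gamma_s,\widehat\Gamma_r$.
2. **Relax.** Over random matrices $M\in\mathcal B$, solve
$$
\min\ \mathbb E\|M\widehat\Gamma_s-\widehat\Gamma_rM\|_F^2
\quad\text{subject to}\quad \mathbb E MM^\top=\mathbb E M^\top M=I. \tag{1}
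$$
The objective and constraints are linear in the second moment operator $\mathcal M=\mathbb E[M\otimes M]\succeq0$ on $\mathcal B$. Thus (1) is a semidefinite program of order $Ld^2$.
3. **Round.** Take a top unit eigenvector $v\in\mathcal B$ of $\mathcal M$. Let $\widehat O\in\mathcal O$ consist of the orthogonal polar factors of its blocks. Return
$$
\widehat S^{\pm}_\ell(x)=\widehat m_{r,\ell}\pm\widehat\Sigma_{r,\ell}^{1/2}\,\widehat O_\ell\,\widehat\Sigma_{s,\ell}^{-1/2}(x-\widehat m_{s,\ell}).
$$

For deterministic $M\in\mathcal O$, the objective in (1) is $d$ times the empirical loss of the corresponding map. The feasible set is compact and contains the positive definite point $\mathcal M=I/d$. Additive accuracy $d^2/n$ suffices, so fitting takes polynomial time. It uses only the cache.

## 4 Theoretical Analysis

We first show that the cached loss controls counterfactual error, although it contains no inputs or pairs. Bounds with $\gamma$ in the denominator are infinite when $\gamma=0$.

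**Theorem 4.1 (Unpaired loss controls paired error).** *There is a constant $C=C(L)$ such that every layerwise affine map satisfies*

$$
\min\{R(S),R(\bar S)\}\le C\,\frac{\mathcal L(S)+\eta}{\gamma}.
$$

The estimator achieves a corresponding bound from finite data. Call the activations $\kappa$-sub-Gaussian if every unit linear functional of each $Z^{(\ell)}$ and $Z'^{(\ell)}$ has sub-Gaussian norm at most $\kappa$.

**Theorem 4.2 (Competing with the paired oracle).** *Suppose the activations are $\kappa$-sub-Gaussian. There is $C=C(L,\kappa)$ such that, for $t\ge1$ and $n\ge C(d+t)$, with probability at least $1-e^{-t}$,*

$$
\min_{\pm}R(\widehat S^\pm)\le C\min\Big\{1,\ \frac1\gamma\Big(\eta+\frac{d+t}{n}\Big)\Big\}.
$$

For a deep network, fit each consecutive triple of layers separately. Orient successive fits so that their orthogonal blocks at a shared layer have nonnegative inner product. Each layer then takes its map from any triple containing it.

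**Corollary 4.3 (No accumulation with depth).** *Let $L\ge3$. Let $\gamma_*$ be the least gap of a consecutive triple and $\eta_*$ the largest single layer oracle error. For $\kappa$-sub-Gaussian activations there is $C=C(\kappa)$ such that, if $n\ge C(d+\log(L/\delta))$, then with probability at least $1-\delta$ one global sign gives*

$$
\max_\ell R_\ell\le\frac{C}{\gamma_*}\Big(\eta_*+\frac{d+\log(L/\delta)}{n}\Big).
$$

*Remark 4.4 (Actual outputs).* Suppose the output is a function $g$ of one recorded state, as next token logits are of the final residual state. Deploy the fitted map at that layer only. No earlier state changes, so its input is exactly the unsteered activation. If $g$ is $\Lambda$-Lipschitz in the norm $\|\Sigma_{r,\ell}^{-1/2}\cdot\|/\sqrt d$, the actual output has mean squared distance at most $\Lambda^2R_\ell$ from the counterfactual output $g(Y^{(\ell)})$. The other layers serve only to identify the map.

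These results give sample complexity linear in width only if the gap does not shrink with $d$. For $L\le2$ it is always zero (Appendix A.1). We now show that a third layer changes this, in the sense of smoothed analysis (Spielman & Teng, 2004).

Let $X^{(1)}$ have invertible covariance, and consider two blocks

$$
X^{(\ell+1)}=U^{(\ell)}+\sigma G_\ell H^{(\ell)},\qquad \ell=1,2. \tag{2}
$$

The matrices $G_\ell\in\mathbb R^{d\times p}$ have independent $\mathcal N(0,1/d)$ entries and are drawn once, then frozen. The vectors $X^{(1)},U^{(1)},H^{(1)}$ are arbitrary square integrable functions of the prompt. So are $U^{(2)},H^{(2)}$, which may also depend arbitrarily on $G_1$. None of them depends on $G_2$.

In a transformer, $H^{(\ell)}$ is the hidden feature vector of the feedforward module and $\sigma G_\ell$ perturbs its output weights. The vector $U^{(\ell)}$ contains the residual stream, attention, and the unperturbed feedforward output.

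Call block $\ell$ *regular* if, with covariances taken over prompts:

- (i) $\operatorname{Cov}(H^{(\ell)})$ has at least $2d$ eigenvalues that are at least one;
- (ii) $\operatorname{Cov}(X^{(\ell+1)})\preceq I$;
- (iii) every singular value of $\operatorname{Cov}(X^{(\ell+1)},Z^{(\ell)})$ is at least $\rho$.

**Theorem 4.5 (Three layers give a gap independent of width).** *There is an absolute constant $C_0$ with the following property. Let $\sigma,\rho\in(0,1/2]$, put $a=(\sigma\rho)^{C_0}$, and suppose $d\ge1/a$. Every network of the form (2) satisfies*

$$
\mathbb P_{G_1,G_2}\big(\text{both blocks are regular and }\gamma<a\big)\le e^{-ad}.
$$

*Remark 4.6.* The theorem allows discrete prompts and deterministic nonlinear blocks. The unit constants in (i) and (ii) are choices of scale. Conditions (ii) and (iii) hold for a residual update $X^{(\ell)}+f$ whenever

$$
4\rho^2I\preceq\Sigma_{s,\ell}\preceq\tfrac49I,\qquad \operatorname{Cov}(f)\preceq\tfrac14\Sigma_{s,\ell}.
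$$

Thus, for fixed $\sigma,\rho,\kappa$, Theorem 4.2 gives error $O(\eta+d/n)$ on smoothed regular networks.

Finally, both terms in the rate are necessary, including their amplification by $1/\gamma$.

**Theorem 4.7 (Minimax optimality).** *There are absolute constants $c,g_0,d_0>0$ such that the following holds for $d\ge d_0$, $n\ge1$, $0<g\le g_0$, and $\eta_0\ge0$. For every estimator that returns two measurable maps, there is a jointly Gaussian pair $(X,Y)$ with $L=3$, $\gamma=g$, and $\eta\le\eta_0$ for which, with probability at least $1/2$, both maps satisfy*

$$
R\ge c\min\Big\{1,\ \frac{\eta_0+d/n}{g}\Big\}.
$$

## 5 Conclusion

Cross layer dependence can replace paired supervision for affine steering. For three sub-Gaussian layers and $n\gtrsim d$, the optimal counterfactual error up to sign is of order $\min\{1,(\eta+d/n)/\gamma\}$, and a convex program attains it from cached activations. Two layers have no gap, whereas three layers of a smoothed regular network have a gap independent of width.

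The guarantee is informative when $\eta$ is small relative to $\gamma$. The gap can be estimated without pairs, but $\eta$ cannot. Perturbing weights may increase $\eta$, so Theorem 4.5 shows that a gap is typical and does not prescribe a way to improve a model. Its exponent $C_0$ is large and unoptimized. Our error averages over whitened directions, and our loss uses a quadratic kernel. We have not measured $\gamma$ or $\eta$ in language models.

## A Proofs for the Theoretical Analysis

Constants $c,C$ may change between lines. In A.2 and A.3 they may depend on $L$ and $\kappa$; elsewhere they are absolute. The standard concentration and covering bounds used below can be found in Vershynin (2018).

### A.1 Proof of Proposition 2.1

By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ diagonal sign matrices $J$ that pairwise differ in at least $d/4$ entries. In the marginal case, set $O_J=\operatorname{diag}(J,\dots,J)$.

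For $L=2$, take a singular value decomposition $U\Lambda V^\top$ of the off diagonal block of $\Gamma_s$, and set

$$
O_J=\operatorname{diag}(UJU^\top,VJV^\top).
$$

This matrix commutes with $\Gamma_s$. In particular, every two layer law has $\gamma=0$. For one layer, $\Gamma_s=I$ also has zero gap.

In either case, let $Y_J=O_JZ$. Then $\eta=0$, and Gaussianity makes the estimator's input independent of $J$. For distinct $J,J'$,

$$
\frac1{Ld}\mathbb E\|Y_J-Y_{J'}\|^2=\frac1d\|J-J'\|_F^2\ge1.
$$

All reference layer covariances equal $I$, so $\sqrt R$ is distance to $Y_J$ in one common $L^2$ norm. The triangle inequality completes the proof. ∎

### A.2 Proof of Theorem 4.1

**Lemma A.1.** *There is $O\in\mathcal O$, whose block $O_\ell$ depends only on the law of $(Z^{(\ell)},Z'^{(\ell)})$, such that*

$$
\|\Gamma_r-O\Gamma_sO^\top\|_F^2\le8L^2d\eta. \tag{3}
$$

*Every affine map with whitened form $\widetilde Z=AZ+b$, $A\in\mathcal B$, satisfies*

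$$
Ld\,R(S)\le\|b\|^2+2\|A-O\|_F^2+4Ld\eta. \tag{4}
$$

*Proof.* Let $s_i\in[0,1]$ be the singular values of $\mathbb E Z'^{(\ell)}Z^{(\ell)\top}$, and let $O_\ell$ be an orthogonal polar factor. The least affine squared error at this layer is $\sum_i(1-s_i^2)$. The error of $O_\ell$ is $2\sum_i(1-s_i)$, which is at most twice as large. Hence $\xi=Z'-OZ$ satisfies $\mathbb E\|\xi\|^2\le2Ld\eta$.

For any centered vector $W$, Cauchy–Schwarz applied to each row gives

$$
\|\mathbb E\xi W^\top\|_F^2\le\|\operatorname{Cov}W\|\,\mathbb E\|\xi\|^2.
$$

Apply this to both terms of $\Gamma_r-O\Gamma_sO^\top=\mathbb E\xi Z'^\top+\mathbb E OZ\xi^\top$ to obtain (3). Since each layer is white, $\mathbb E\|(A-O)Z\|^2=\|A-O\|_F^2$, which gives (4). ∎

Now put $\Delta=A\Gamma_sA^\top+bb^\top-\Gamma_r$, so that $d\mathcal L=2\|b\|^2+\|\Delta\|_F^2$. We have

$$
\|b\|^4-L\|b\|^2\le b^\top\Delta b\le\tfrac12\big(\|\Delta\|_F^2+\|b\|^4\big).
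$$

Thus $\|b\|^4\le Ld\mathcal L$, and consequently $\|A\Gamma_sA^\top-\Gamma_r\|_F^2\le Cd\mathcal L$.

Write $A=TU$, where $T=(AA^\top)^{1/2}$ and $U\in\mathcal O$. The diagonal blocks give $\|T^2-I\|_F^2\le Cd\mathcal L$. For $x\ge0$, both $|x-1|$ and $(x-1)^2$ are at most $|x^2-1|$. Therefore $E=T-I$ satisfies

$$
\|E\|_F^2+\|E^2\|_F^2\le Cd\mathcal L.
$$

With $\Gamma'=U\Gamma_sU^\top$, the Schatten Hölder inequality yields

$$
\|T\Gamma'T-\Gamma'\|_F\le2L\|E\|_F+L\|E^2\|_F.
$$

Combining these estimates with (3),

$$
\|[O^\top U,\Gamma_s]\|_F^2=\|U\Gamma_sU^\top-O\Gamma_sO^\top\|_F^2\le Cd(\mathcal L+\eta).
$$

Let $\tau=\operatorname{tr}(O^\top U)/(Ld)$. By the definition of the gap, the left side is at least

$$
\gamma Ld(1-\tau^2)\ge\gamma Ld(1-|\tau|)=\frac\gamma2\min_\pm\|{\pm U}-O\|_F^2 .
$$

Apply (4) to $\pm(A,b)$, using $\|A-U\|_F=\|E\|_F$ and $\gamma\le4L^2$. ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

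Inequality (3) controls the oracle error only in Frobenius norm. The constraints in (1) make this sufficient.

**Lemma A.2 (Rounding).** *Let $O\in\mathcal O$, and suppose*

$$
\|\widehat\Gamma_s-\Gamma_s\|_F+\|\widehat\Gamma_r-O\Gamma_sO^\top\|_F\le\zeta.
$$

*Then (1) has value at most $\zeta^2$. Rounding any feasible point of value at most $\zeta^2$ gives*

$$
\min_\pm\|{\pm\widehat O}-O\|_F^2\le64\zeta^2/\gamma.
$$

*Proof.* The deterministic choice $M=O$ proves the first claim. For feasible $M$ and any fixed matrix $E$, the constraints give

$$
\mathbb E\|ME\|_F^2=\mathbb E\|EM\|_F^2=\|E\|_F^2.
$$

If the objective is at most $\zeta^2$, the triangle inequality in $L^2$ therefore gives

$$
\mathbb E\|[O^\top M,\Gamma_s]\|_F^2=\mathbb E\|M\Gamma_s-O\Gamma_sO^\top M\|_F^2\le4\zeta^2.
$$

Set $o=O/\sqrt{Ld}$ and $q=4\zeta^2/(\gamma Ld)$. The positive semidefinite operator $\mathcal M/(Ld)$ has trace one. By the gap inequality, its compression to $o^\perp$ has trace at most $q$. Its top eigenvalue $\lambda$ is thus at least $1-q$. Also $\lambda\|v^\perp\|_F^2\le q$, where $v^\perp$ is the component of $v$ in $o^\perp$.

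If $q\le1/2$, it follows that

$$
\min_\pm\|{\pm v}-o\|_F^2\le2\|v^\perp\|_F^2\le4q.
$$

The matrix $\widehat O$ is a nearest point of $\mathcal O$ to $\sqrt{Ld}\,v$, so rounding at most doubles the distance to $\pm O$. This gives the bound $16qLd$. If $q>1/2$, the trivial bound $2Ld$ suffices. ∎

*Proof of Theorem 4.2.* Put $\varepsilon=C\sqrt{(d+t)/n}$, which is small by the assumption on $n$. With probability at least $1-e^{-t}$, the sample means $\bar z,\bar z'$ of $Z,Z'$ have norm at most $\varepsilon$, and both sample covariances have operator norm error at most $\varepsilon$. Fix such a sample.

Let $V_s$ have diagonal blocks $\widehat\Sigma_{s,\ell}^{-1/2}\Sigma_{s,\ell}^{1/2}$, and define $V_r$ likewise. Each block of $V_s^\top V_s$ is the inverse sample covariance of $Z^{(\ell)}$. Thus $V_s$ and $V_r$ are within $C\varepsilon$ of their orthogonal polar factors. Rotate $Z$ and $Z'$ by those factors. This changes none of $R,\eta,\gamma$, and in the new coordinates

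$$
\|V_s-I\|+\|V_r-I\|+\|\widehat\Gamma_s-\Gamma_s\|+\|\widehat\Gamma_r-\Gamma_r\|\le C\varepsilon.
$$

Take $O$ from Lemma A.1. Lemma A.2 applies with $\zeta^2=Cd(\eta+\varepsilon^2)$, which also absorbs the solver tolerance $d^2/n$. Hence

$$
\min_\pm\|{\pm\widehat O}-O\|_F^2\le Cd(\eta+\varepsilon^2)/\gamma. \tag{5}
$$

The whitened form of $\widehat S^\pm$ is $\bar z'\pm V_r^{-1}\widehat OV_s(Z-\bar z)$. Its linear part is within $C\varepsilon$ of $\pm\widehat O$ in operator norm, and its offset has norm at most $C\varepsilon$. Inequality (4) gives the claimed rate. It also gives $R\le C$ for either sign. ∎

*Proof of Corollary 4.3.* Apply (5) to every triple with $t=\log(L/\delta)$ and take a union bound. The coordinate rotations and the block $O_\ell$ depend only on layer $\ell$, so overlapping triples estimate the same block.

Suppose the resulting uniform bound in (5) is below $d/4$. Two correctly signed estimates of a shared block are then within $\sqrt d$ of each other, so their inner product is positive. The orientation rule makes all signs consistent, and (4), applied to each layer, proves the claim. Otherwise, $R_\ell\le C$ already implies the claim. ∎

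### A.4 Proof of Theorem 4.5

Write $\Gamma_{ij}$ for the blocks of $\Gamma_s$. When both network blocks are regular, $\Gamma_{12}$ and $\Gamma_{23}$ have singular values in $[\rho,1]$. The middle layer then carries two symmetric matrices,

$$
P=(\Gamma_{21}\Gamma_{12})^{-1},\qquad Q=(\Gamma_{23}\Gamma_{32})^{-1},\qquad I\preceq P,Q\preceq\rho^{-2}I.
$$

The first perturbation spreads the spectrum of $P$, which leaves few nearly invariant subspaces. The second ensures that none of them is nearly invariant under $Q$.

Fix the parameters

$$
\beta=\frac{\sigma^2\rho^4}{2048},\qquad
\theta=\frac{\sigma^2\rho^2}{128},\qquad
k=\Big\lfloor\frac{\beta d}{40\log(3/\theta)}\Big\rfloor,\qquad
x=\frac{\sigma k}{5d},\qquad \delta=\frac{x^2}2 .
$$

For $C_0$ large, $1\le k<d/5$. Each of $\beta,\theta,k/d,\delta$ is at least $(\sigma\rho)^C$, with $C$ independent of $C_0$.

**Step 1: A normal form for one block.** Condition on earlier perturbations and center all vectors. Consider $X^+=U+\sigma G_\ell H$ with whitened input $Z\in\mathbb R^d$, and assume (i).

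Diagonalizing $\operatorname{Cov}H$ writes $G_\ell H$ as $\sum_j\sqrt{\lambda_j}\,g_j\xi_j$. Here the $\xi_j$ are orthonormal functions of the prompt and the $g_j$ are independent $\mathcal N(0,I/d)$ vectors. For $j\le2d$, represent $\sqrt{\lambda_j}g_j$ in distribution as $g_j'+\sqrt{\lambda_j-1}\,g_j''$, using independent copies.

The span of $\xi_1,\dots,\xi_{2d}$ contains $d$ orthonormal functions uncorrelated with $Z$. Collect them in a vector $\xi^\circ$ and extend them to an orthonormal basis of that span. The coefficients $g_j'$ remain independent Gaussian vectors in this basis. Conditioning on all coefficients except those of $\xi^\circ$ gives

$$
X^+=U^\circ+\sigma G\xi^\circ,
$$

where $U^\circ$ is a fixed function of the prompt and $G$ is $d\times d$ with independent $\mathcal N(0,1/d)$ entries.

Now $K=\operatorname{Cov}(X^+,Z)$ does not depend on $G$. With $B=\operatorname{Cov}(U^\circ,\xi^\circ)$,

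$$
\operatorname{Cov}X^+=E_0+WW^\top,\qquad W=B+\sigma G,\qquad E_0=\operatorname{Cov}U^\circ-BB^\top\succeq0.
$$

We may discard conditionings under which the block is never regular. Then $K$ has singular values in $[\rho,1]$. Put $N=K^{-1}$. The matrix $(\Gamma_{\ell,\ell+1}\Gamma_{\ell+1,\ell})^{-1}$ equals

$$
\Psi(G)=N(E_0+WW^\top)N^\top. \tag{6}
$$

**Step 2: The spectrum of $P$ is spread out.**

**Lemma A.3.** *For any fixed symmetric $E$, with probability at least $1-2de^{-k}$, the matrix $E+WW^\top$ has at most $5k$ singular values in $[0,x^2]$.*

*Proof.* We use two facts.

(a) A Gaussian vector in $\mathbb R^k$ with any mean and covariance at least $s^2I$ has norm below $s\sqrt k/5$ with probability at most $e^{-k}$. This follows by multiplying its maximal density by the volume of the ball.

(b) Suppose each of the first $d-j$ columns of a $d\times d$ matrix is at distance at least $u$ from the span of the other $d-j-1$. Then at most $j+k$ singular values are at most $u\sqrt{k/d}$. Indeed, for the submatrix of these columns, the sum of inverse squared singular values equals the sum of the inverse squared distances (Tao & Vu, 2010, Lemma A.4). This is at most $d/u^2$, and adding columns cannot decrease singular values.

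Apply (a) to each of the first $d-k$ columns of $W$, conditionally on the others. Then apply (b) with $j=k$ and $u=\sigma\sqrt{k/d}/5$. Except with probability $de^{-k}$, the matrix $W$ has at most $2k$ singular values in $[0,x]$. Call this event $\mathcal E$.

Fix $i\le d-4k$. Let $w_i$ be row $i$ of $W$, written as a column, and let $W_{-i}$ contain the other rows. By interlacing, $\mathcal E$ implies that $W_{-i}W_{-i}^\top$ has at most $2k$ eigenvalues in $[0,x^2]$. Condition on any $W_{-i}$ with this property.

Delete row $i$ of $E+WW^\top$. Column $i$ is now a fixed vector plus $W_{-i}w_i$, and all other columns are fixed. The other $d-4k-1$ columns among the first $d-4k$ have an orthogonal complement of dimension at least $4k$. That complement contains a $k$-dimensional subspace on which $\|W_{-i}^\top v\|\ge x\|v\|$.

The projection of column $i$ onto this subspace is Gaussian with covariance at least $x^2\sigma^2I/d$. By (a), its norm is at least $x\sigma\sqrt{k/d}/5$, except with probability $e^{-k}$. Restoring the deleted row can only increase the distance to the span. A union bound over $i$ and (b) with $j=4k$ finish the proof. ∎

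Apply the lemma to the first block with $E=E_0-tKK^\top$. Since $\Psi(G)-tI=N(E+WW^\top)N^\top$ and all singular values of $N$ are at least one, $\Psi(G)$ has at most $5k$ eigenvalues in $[t-x^2,t+x^2]$.

Take a union bound over the multiples $t$ of $x^2$ in $[0,\rho^{-2}+x^2]$. The matrix $P$ has the same spectrum as $\Psi(G)$. Outside an event of probability $2d(2+\rho^{-2}x^{-2})e^{-k}$, regularity of the first block therefore implies

$$
\text{every closed interval of length }2\delta\text{ contains at most }5k\text{ eigenvalues of }P. \tag{7}
$$

Fix $G_1$ for which the first block is regular and (7) holds. Apply Step 1 to the second block, so that $Q=\Psi(G)$.

**Step 3: A fixed subspace is unlikely to be nearly invariant under $Q$.** We have $\mathbb P(\|G\|>3)\le e^{-d/2}$. After setting this event aside, we may assume the block is regular for some $G$ with $\|G\|\le3$. This forces $\|E_0\|\le1$ and $\|B\|\le5/2$.

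Let $\Pi$ be a fixed orthogonal projection on $\mathbb C^d$ of rank $1\le r\le d/2$. Write $\Pi^\perp=I-\Pi$ and $f(G)=\|\Pi^\perp\Psi(G)\Pi\|_F$. We claim

$$
\mathbb P\big(\|G\|\le3,\ f(G)\le\sigma^2\sqrt r/4\big)\le e^{-\beta rd}. \tag{8}
$$

For complex unit vectors $u,v$, put $y=N^\top u$ and $z=N^\top v$, both of norm at least one. The part of $u^*\Psi(G)v$ that is quadratic in $G$ is $\sigma^2\sum_j(y^*g_j)(g_j^\top z)$, where $g_j$ are the columns of $G$. It is uncorrelated with the linear part. By Wick's formula its variance is

$$
\frac{\sigma^4}{d}\big(\|y\|^2\|z\|^2+|y^*\bar z|^2\big)\ge\frac{\sigma^4}{d}.
$$

Summing over orthonormal bases of the ranges of $\Pi^\perp$ and $\Pi$ gives $\mathbb Ef^2\ge\sigma^4r/2$.

On the convex set $\{\|G\|\le3\}$ we have $\|W\|\le4$, so $f$ is $8\sigma\rho^{-2}$-Lipschitz in Frobenius norm. Let $\tilde f$ be $f$ composed with the metric projection onto this set. It has the same Lipschitz bound everywhere.

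The estimate $f^2\le Cr\rho^{-4}(1+\|G\|)^4$ and Cauchy–Schwarz give $\mathbb E[f^2\mathbf 1_{\|G\|>3}]\le Cr\rho^{-4}e^{-d/4}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\tilde f\le64\sigma^2\rho^{-4}/d$. By our lower bound on $d$,

$$
(\mathbb E\tilde f)^2\ge\frac{\sigma^4r}2-Cr\rho^{-4}e^{-d/4}-\frac{64\sigma^2}{\rho^4d}\ge\frac{\sigma^4r}4.
$$

Gaussian concentration for a downward deviation of $\sigma^2\sqrt r/4$ proves (8).

**Step 4: Few subspaces are nearly invariant under $P$.** Let $\mathcal S_r$ be the set of rank $r$ complex orthogonal projections with $\|\Pi^\perp P\Pi\|_F\le\theta\delta\sqrt r$. For $\Pi\in\mathcal S_r$, choose an orthonormal basis $v_1,\dots,v_r$ of its range that diagonalizes $\Pi P\Pi$, with eigenvalues $t_i$. Then

$$
\sum_i\|(P-t_iI)v_i\|^2=\|\Pi^\perp P\Pi\|_F^2\le\theta^2\delta^2r.
$$

Project each $v_i$ onto the spectral subspace of $P$ for $[t_i-\delta,t_i+\delta]$. This changes the frame $(v_1,\dots,v_r)$ by at most $\theta\sqrt r$ in Frobenius norm.

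By (7), each projected vector lies in the unit ball of the complex span of $5k$ consecutive vectors of a fixed ordered eigenbasis of $P$. There are at most $d$ such balls. Each has a $\theta$-net of size at most $(3/\theta)^{10k}$. Every frame is therefore within $2\theta\sqrt r$ of one of at most

$$
\big(d(3/\theta)^{10k}\big)^r\le e^{\beta rd/2}
$$

fixed matrices. For each matrix that occurs, choose one corresponding projection in $\mathcal S_r$. Orthonormal frames satisfy $\|VV^*-V'V'^*\|_F\le2\|V-V'\|_F$, so these projections form an $8\theta\sqrt r$-net of $\mathcal S_r$. The net does not depend on $G$.

Apply (8) to all these nets. The total failure probability is at most

$$
e^{-d/2}+\sum_{r\ge1}e^{-\beta rd/2}\le e^{-d/2}+2e^{-\beta d/2}.
$$

If the second block is regular, passing to a net point changes $\|\Pi^\perp Q\Pi\|_F$ by at most $16\theta\rho^{-2}\sqrt r=\sigma^2\sqrt r/8$. Thus every $\Pi\in\mathcal S_r$ has $\|\Pi^\perp Q\Pi\|_F\ge\sigma^2\sqrt r/8$.

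Put $h=\theta^2\delta^2\le\sigma^4/64$. Every projection of rank $r\le d/2$, whether or not it lies in $\mathcal S_r$, now satisfies

$$
\|\Pi^\perp P\Pi\|_F^2+\|\Pi^\perp Q\Pi\|_F^2\ge hr. \tag{9}
$$

**Step 5: From subspaces to the gap.** We use the discrete Cheeger inequality (Sinclair & Jerrum, 1989) in the following form. If a weighted graph on $d$ vertices has degrees at most $D$, and every set of $r\le d/2$ vertices has cut weight at least $hr$, then its Laplacian gap is at least $h^2/(2D)$.

Let $T$ be Hermitian with eigenvalues $\mu_i$ and mean eigenvalue $\mu$. In an eigenbasis of $T$, set $w_{ij}=|P_{ij}|^2+|Q_{ij}|^2$. The degrees are at most $2\rho^{-4}$, and (9) supplies the cut condition. Hence

$$
\|[T,P]\|_F^2+\|[T,Q]\|_F^2=\sum_{i,j}w_{ij}(\mu_i-\mu_j)^2\ge\frac{h^2\rho^4}2\|T-\mu I\|_F^2. \tag{10}
$$

The inequality between the outer terms extends to every real $T$, with $\mu=\operatorname{tr}T/d$. To see this, apply it to the symmetric part and to $i$ times the antisymmetric part. Both sides split orthogonally over these parts.

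Finally, let $M=\operatorname{diag}(M_1,M_2,M_3)$ and $\zeta=\|[M,\Gamma_s]\|_F$. Each $\Delta_{ij}=M_i\Gamma_{ij}-\Gamma_{ij}M_j$ has Frobenius norm at most $\zeta$. The identities

$$
[M_2,P^{-1}]=\Delta_{21}\Gamma_{12}+\Gamma_{21}\Delta_{12},\qquad [M_2,P]=-P[M_2,P^{-1}]P
$$

give $\|[M_2,P]\|_F\le2\rho^{-4}\zeta$. The same bound holds for $Q$. By (10), $\|M_2-\mu I\|_F\le4\rho^{-6}\zeta/h$ for $\mu=\operatorname{tr}M_2/d$. For $j=1,3$,

$$
(M_j-\mu I)\Gamma_{j2}=\Delta_{j2}+\Gamma_{j2}(M_2-\mu I).
$$

Therefore $\|M-\mu I\|_F\le C\rho^{-7}\zeta/h$. Traceless $M$ satisfies $\|M\|_F\le\|M-\mu I\|_F$, so

$$
\gamma\ge ch^2\rho^{14}\ge(\sigma\rho)^C.
$$

The exceptional events have total probability at most

$$
2d(2+\rho^{-2}x^{-2})e^{-k}+e^{-d/2}+2e^{-\beta d/2}.
$$

For a sufficiently large absolute $C_0$, this is at most $e^{-ad}$ whenever $d\ge1/a$. ∎

### A.5 Proof of Theorem 4.7

**A source with prescribed gap.** In (2), take $X^{(1)},H^{(1)},H^{(2)}$ to be independent standard Gaussian vectors, with $p=2d$, $U^{(\ell)}=Z^{(\ell)}/2$, and $\sigma=1/4$. Both blocks are regular with $\rho=1/2$ whenever $\|G_1\|,\|G_2\|\le3$. This event has probability tending to one. For all large $d$, Theorem 4.5 thus supplies a correlation matrix $\Gamma^\circ$ with gap at least an absolute constant $c_1$.

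Set $g_0=c_1/16$, $t=\sqrt{g/\gamma(\Gamma^\circ)}$, and $\Gamma=I+t(\Gamma^\circ-I)$. Then

$$
\gamma(\Gamma)=g,\qquad t^2\le g/c_1,\qquad \|\Gamma-I\|\le2t\le\tfrac12.
$$

Let $X\sim\mathcal N(0,\Gamma)$.

**A family of rotations.** Put $k=\lfloor d/2\rfloor$. Concentration of the trace on $SO(k)$ shows that a Frobenius ball of radius $\sqrt k$ has Haar measure at most $e^{-ck^2}$. Greedy packing gives $V_1,\dots,V_J\in SO(k)$ with $\log J\ge cd^2$ and $\|V_i-V_j\|_F^2\ge k$ for $i\ne j$.

For $0<r\le1$, let $O_j\in\mathcal O$ act on $2k$ coordinates of the first layer by

$$
\begin{pmatrix}\sqrt{1-r^2}\,I&-rV_j^\top\\ rV_j&\sqrt{1-r^2}\,I\end{pmatrix},
$$

and as the identity elsewhere. Then

$$
\|O_j-I\|_F^2\le2dr^2,\qquad \|O_i-O_j\|_F^2\ge dr^2/2\quad(i\ne j).
$$

All references below have identity layer covariances, so their errors are measured in the same $L^2$ norm.

**The sampling term.** Take $Y_j=O_jX$, for which $\eta=0$. Their pairwise squared distances, divided by $3d$, are at least $r^2/6$. One map can therefore have $R<r^2/24$ for at most one $j$.

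All trajectory covariance eigenvalues lie in $[1/2,3/2]$, so the Gaussian divergence formula gives

$$
\mathrm{KL}\big(\mathcal N(0,O_j\Gamma O_j^\top)\,\|\,\mathcal N(0,\Gamma)\big)\le C\|[O_j-I,\Gamma-I]\|_F^2\le Ct^2r^2d.
$$

Choose $r^2=c\min\{1,d/(nt^2)\}$ with $c$ small. For uniform $j$ and large $d$, Fano's inequality bounds the probability of identifying $j$ by $1/8$.

Suppose one of the two returned maps has $R<r^2/24$ with probability $q$. Choosing one of them at random and decoding it identifies $j$ with probability at least $q/2$. Hence $q\le1/4$, which proves the lower bound $c\min\{1,d/(ng)\}$.

**The oracle term.** For $\eta_0>0$, take instead $Y_j=\Gamma^{1/2}O_j\Gamma^{-1/2}X$. Every $Y_j$ has law $\mathcal N(0,\Gamma)$, so the data are independent of $j$. The layerwise map $O_j$ shows that

$$
\eta\le\frac1{3d}\|[\Gamma^{1/2}-I,O_j-I]\|_F^2\le Ct^2r^2.
$$

Choose $r^2=c\min\{1,\eta_0/t^2\}$, so that $\eta\le\eta_0$. The normalized pairwise squared distances are at least $r^2/12$. Two maps achieve $R<r^2/48$ for at most two of the $J$ indices. This proves the lower bound $c\min\{1,\eta_0/g\}$ with probability at least $1-2/J$.

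Taking the larger of the two bounds completes the proof. ∎

## B Related Work and Additional Discussion

**Distributional steering.** MiMiC matches means and covariances, while Activation Transport and LinEAS match coordinate distributions (Singh et al., 2024; Rodríguez et al., 2025a;b). Matching joint laws across depth for steering is due to Anonymous (2026). Appendix C.5 of that paper shows that a sign reversal can defeat matching without inputs. Theorem 4.1 shows that, among affine maps, this is the only ambiguity when $\eta=0$ and $\gamma>0$.

**Unpaired identification.** Shrestha & Fu (2024) remove measure preserving symmetries using conditional distributions. Shrestha et al. (2026) use Jacobian sparsity and one pair. Syrota et al. (2026) prove that generic densities break the isometries of a data manifold, and obtain consistency without a rate. These works cover nonlinear maps under exact structural assumptions. Our map class is affine, and for it we obtain robustness to misspecification, polynomial time fitting, and matching finite sample bounds. Han et al. (2023) establish minimax rates for aligning covariances by a permutation. Using several covariance matrices to determine a rotation is classical in source separation (Belouchrani et al., 1997).

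**Commutator gaps.** Matrices that commute poorly with all nonscalar matrices go back to the volumetric argument of von Neumann (1942). They also appear as quantum expanders (Hastings, 2007) and malnormal matrices (Mulcahy & Sinclair, 2022). The passage from projections to matrices in Step 5 follows Hastings's Cheeger argument. Theorem 4.5 requires more because its matrices arise by whitening an arbitrary network, whose second block can depend arbitrarily on the first perturbation. Steps 1 to 4 handle this dependence.

**Relaxation and rounding.** The constraints in (1) are those of the noncommutative Grothendieck relaxation (Naor et al., 2013). The principle that expansion makes a semidefinite solution nearly rank one is familiar from unique games (Arora et al., 2008). Maehara & Murota (2011) use small eigenvalues of commutator forms for simultaneous block diagonalization.

**A common frozen network.** Small oracle error is compatible with one nonlinear network generating both trajectories. Suppose $X^{(\ell+1)}=F_\ell(X^{(\ell)})$ and all source states lie in a ball $\mathbb B$. Let $T$ be any invertible affine map with $T\mathbb B\cap\mathbb B=\emptyset$. Blocks equal to $F_\ell$ on $\mathbb B$ and to $TF_\ell T^{-1}$ on $T\mathbb B$ generate both $X$ and $Y^{(\ell)}=TX^{(\ell)}$. Here $\eta=0$, the source gap is unchanged, and the linear part of $T$ can be any invertible matrix.
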